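\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}

\title{Covert Agents, Herds, and the Price of Stealth\\ in Automated Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
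\thispagestyle{empty}

\begin{abstract}
Prices reveal whether an automated market is driven by herding. We ask whether they also reveal an agent that exploits the herd. The market has linear impact, Gaussian news, and any bounded, sign-symmetric feedback rule with finite memory. An agent that knows the rule, but cannot foresee the news, starts and ends $n$ periods with no position. A regulator sees only prices. Unless the feedback traders' cumulative position is bounded, the agent can earn $\Theta(n\sqrt\varepsilon)$ in expectation while the Kullback--Leibler divergence of the \emph{entire} price path stays below $\varepsilon\le1$. This takes only $O(\sqrt n)$ turnover, so no proportional fee prevents it. When the regulator must allow a vanishing error in the volatility of news, and inventories obey a third-moment bound, we determine the asymptotic trade-off exactly. It is the same for every such rule: earning $\rho$ per period, in a unit set by the rule's nonlinearity, costs
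\[
2\rho\arctan\rho-\log(1+\rho^2)
\]
nats in total. If the news can be hedged, the optimal strategy earns a linear profit with probability tending to one. Linear feedback and position limits of order $o(\sqrt n)$ each rule out linear covert profit.
\end{abstract}

\newpage
\setcounter{page}{1}

\section{Introduction}\label{sec:intro}

Autonomous trading agents share pools with traders who follow the last price move. Aldridge~\cite{aldridge} studies such a pool and draws two lessons for regulators. Serial statistics of returns identify the sign of feedback at an optimal rate, and a large enough fee removes the profit-seeking agents who ride the herd. The profit-seeking agents in that analysis choose among three one-period rules and take no account of being watched.

An agent that maximizes a reward can use memory and randomization, and its reward can include the risk of being caught. The question for a regulator is then how much such an agent can earn before prices show that it is there. The theory of covert control suggests a reassuring answer. Gains are linear in a small perturbation and evidence is quadratic, so a bounded amount of evidence should allow a gain of order $\sqrt n$ in $n$ periods~\cite{bash,santi}. A long audit would then drive the profit per period to zero. We show that this fails in markets with herds, characterize when it fails, and compute the trade-off that replaces it.

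\subsection{Our results}\label{sec:results}

The log return is $r_t=f(r_{t-1},\dots,r_{t-d})+u_t+\eta_t$. Here $f$ is a bounded odd feedback rule, $u_t$ is the impact of the agent's order, and $\eta_t$ is Gaussian news with standard deviation $s$. Impact is linear with coefficient $\lambda$. The agent knows the model and the horizon $n$, and it must end with no position. We measure evidence by the Kullback--Leibler (KL) divergence between the laws of the whole price path with and without the agent. If it is at most $\varepsilon$, the power of every test exceeds its false-alarm rate by at most $\sqrt{\varepsilon/2}$. One number $\Gamma$ describes the rule: the long-run volatility of the part of the feedback traders' position that is not a multiple of the cumulative shock to prices.

\paragraph{Prices cannot see linear profit (Section~\ref{sec:linear}).} Let the regulator know the model exactly. For $\varepsilon\le1$, the largest expected profit is $\Theta(n\sqrt\varepsilon)$ if $\Gamma>0$ and $O(\sqrt{n\varepsilon})$ if $\Gamma=0$, whatever the proportional fee (Theorem~\ref{thm:order}). The second case occurs exactly when the feedback traders' cumulative position is bounded. With Gaussian news, the herd markets of~\cite{aldridge} fall in the first case, with or without riders and market makers. For the basic sign rule, $\Gamma$ is a symmetric function of the feedback times the expected length of a stress episode (Corollary~\ref{cor:sign}).

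\paragraph{The exact price of stealth (Section~\ref{sec:exact}).} Our main result concerns a regulator who must allow an error in $s$, which may vanish as $n\to\infty$. Among strategies whose inventories have third moment $o(n^2)$, the least evidence compatible with an expected profit of $\rho\,s\Gamma/\lambda$ per period is asymptotically
\[
\mathcal I(\rho)=2\rho\arctan\rho-\log(1+\rho^2)
\]
(Theorem~\ref{thm:main}). The function $\mathcal I$ depends on neither the rule, the fee, nor the horizon. The converse covers strategies with arbitrary memory and private randomization.

\paragraph{Hedged profit is nearly certain (Section~\ref{sec:sure}).} The optimal strategy does not rely on rare windfalls. If the agent can also place fair bets on the news, it secures any fraction below $\log(1+\rho^2)/(2\rho\arctan\rho)$ of its expected profit with probability tending to one (Theorem~\ref{thm:sure}). For small $\varepsilon$ this bound is close to one half.

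\paragraph{What removes the profit (Section~\ref{sec:remove}).} Covert profit is $o(n)$ under a position limit of order $o(\sqrt n)$, and under stable linear one-period feedback. Against the sign rule it is also $o(n)$ for deterministic agents that obey the third-moment bound (Proposition~\ref{prop:remove}).

\paragraph{Techniques.} The proofs rest on three ideas. (i) The agent profits by selling when the herd's cumulative position is high. Under a nonlinear rule, that position and the price diffuse in two independent directions, and profit is an area swept out in their plane. Each side of this area has length of order $\sqrt n$. (ii) An agent that ends flat cannot make its market's cumulative shock more predictable than the cumulative news. A Lagrange multiplier for this constraint, together with a Riccati equation, gives the sharp converse. (iii) One secret Gaussian number lets the agent rotate the two directions into each other. The evidence created by the rotation is canceled by the information that prices carry about the secret.

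\subsection{Related work}\label{sec:related}

The feedback model, midpoint execution, and the cancellation of a trader's own impact come from~\cite{aldridge}. That speculators can profit from backward-looking traders is classical~\cite{hart,dssw,jarrow}, and Huberman and Stanzl~\cite{hs} show that nonlinear permanent impact permits manipulation. Recent experiments find that learning agents discover manipulation under nonlinear impact~\cite{tml,zcw}. These works do not constrain the statistical evidence left in prices. Concealment is central to insider trading~\cite{kyle,back}, where profit comes from private information about value. Our agent has none.

The closest result is the square-root law of Santi, Chen, and G\"und\"uz~\cite{santi}. In a finite irreducible Markov decision process with identifiable actions, a fixed KL budget limits any adversary's gain to $O(\sqrt n)$. Their upper and lower constants differ. Markets fall outside their theorem because the reward depends on an inventory that is hidden and unbounded. Like them, we use the Poisson equation, and the last step of Theorem~\ref{thm:order} is a single coin flip of the kind they use under a total-variation constraint. The square-root law originates in steganography and covert communication~\cite{bash}. Bai, Pasqualetti, and Gupta~\cite{bpg} study attacks on linear systems with a KL budget per period.

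Our rotation is a time-varying all-pass filter. Bonart~\cite{bonart} observes that diffusive prices leave an all-pass factor of market impact undetermined. Amplifying one Gaussian variable through an unstable recursion is the device of Schalkwijk and Kailath~\cite{sk}, whose connection with control is developed in~\cite{elia}.

\paragraph{Organization.} Section~\ref{sec:model} sets out the model and three lemmas. Sections~\ref{sec:linear} and~\ref{sec:exact} determine the order of covert profit and its exact value. Section~\ref{sec:sure} treats hedging, Section~\ref{sec:remove} gives conditions that remove the profit, and Section~\ref{sec:reg} discusses regulation.

\section{A feedback market with a strategic agent}\label{sec:model}

\paragraph{The market.} Let $p_t$ be the log price, $r_t=p_t-p_{t-1}$, and $y_t=(r_t,\dots,r_{t-d+1})$, with $y_0$ fixed. We measure orders by their impact, so an order $u$ is a purchase of $u/\lambda$ units. For $t=1,\dots,n$,
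\begin{equation}\label{eq:model}
r_t=f(y_{t-1})+\xi_t,\qquad \xi_t=u_t+\eta_t .
\end{equation}
We write this update as $y_t=T(y_{t-1},\xi_t)$.

\begin{assumption}\label{ass}
The $\eta_t$ are independent $N(0,s^2)$ variables, and $f$ is measurable, bounded, and odd.
\end{assumption}

Assumption~\ref{ass} is in force throughout, except in Proposition~\ref{prop:remove}(ii). With $D_t=\sgn(r_t)$, it covers the \emph{sign rule} $f=\beta D_{t-1}$ of~\cite{aldridge}. It also covers that paper's rule $f=\lambda hD_{t-1}+\lambda z(D_{t-1}-D_{t-2})$ for a herd of mass $h$ trading alongside riders and market makers with net index $z$.

\paragraph{The agent.} The agent has a private random seed $U$, independent of the news. Let $\cG_t=\sigma(U,\eta_1,\dots,\eta_t)$. A \emph{strategy} is a sequence of square-integrable, $\cG_{t-1}$-measurable orders $u_t$ whose inventory $X_t=\sum_{j\le t}u_j$ satisfies $X_n=0$. Orders fill at the batch midpoint and pay a fee $\kappa\ge0$ per unit. As in~\cite{aldridge}, the profit $\Pi_n$ is computed in log prices:
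\[
\lambda\Pi_n=-\sum_tu_t\Big(p_{t-1}+\frac{f(y_{t-1})+u_t}{2}\Big)-\kappa\sum_t|u_t| .
\]

\paragraph{The regulator.} The regulator knows $f$ and observes $\cF_t=\sigma(r_1,\dots,r_t)=\sigma(\xi_1,\dots,\xi_t)$. Let $Q_n$ be the law of the path. Let $P_{n,s'}$ be its law with no agent and news volatility $s'\in[s/2,2s]$. By the chain rule,
\[
\cK:=\KL(Q_n\|P_{n,s'})=\sum_t\E k_t ,
\]
where $k_t$ is the divergence from $N(0,s'^2)$ of the law of $\xi_t$ given $\cF_{t-1}$.

In proofs we usually rescale prices so that $s'=1$. We write $\varphi$ for the standard normal law or its density, $\Phi$ for its distribution function, and $\Delta Y_t=Y_t-Y_{t-1}$. Constants $C$ do not depend on $n$, $s'$, or the strategy. For a law $Q$ with $k=\KL(Q\|\varphi)$, the Donsker--Varadhan inequality states that
\begin{equation}\label{eq:dv}
\int g\,dQ\le k+\log\int e^g\,d\varphi .
\end{equation}
Applying it to multiples of $g$ gives
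\begin{equation}\label{eq:info}
\Big|\int g\,d(Q-\varphi)\Big|\le
\begin{cases}C\sqrt k&\text{if }|g(x)|\le1+|x|,\\ C(\sqrt k+k)&\text{if }|g(x)|\le1+x^2.\end{cases}
\end{equation}
In particular, $\hat u_t=\E[u_t\mid\cF_{t-1}]=\E[\xi_t\mid\cF_{t-1}]$ satisfies $\sum_t\E\hat u_t^2\le C\cK$.

\paragraph{The herd's position.} Let $\cP$ be the transition operator of $y_t$ under $P_{n,s'}$. Since $f$ is bounded, the $d$-step transition density is bounded below by a positive function that depends on neither the starting point nor $s'$. Doeblin's theorem~\cite[Ch.~16]{mt} gives a unique stationary law $\mu$, with
\[
\|\cP^jg-\mu g\|_\infty\le Ce^{-j/C}\|g\|_\infty\qquad\text{for bounded }g.
\]
The law $\mu$ is symmetric and has a positive density, so $\mu f=0$. When $\mu g=0$, put $\hat g=\sum_{j\ge0}\cP^jg$. This is a bounded solution of $\hat g-\cP\hat g=g$. Define
\[
m(y,x)=\hat f(T(y,x))-\cP\hat f(y),\qquad m_t=m(y_{t-1},\xi_t),\qquad M_t=\sum_{j\le t}m_j .
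\]
Thus $m_t$ is the total future feedback flow attributable to the shock $\xi_t$. The feedback traders' cumulative position $H_t=\sum_{j\le t}f(y_{j-1})$ satisfies, on every path,
\begin{equation}\label{eq:HM}
H_t=M_t+\hat f(y_0)-\hat f(y_t).
\end{equation}

\begin{definition}[Nonlinearity]
For $(y,x)\sim\mu\otimes N(0,s'^2)$, let $\Gamma^2=\min_a\E(m(y,x)-ax)^2$, and let $a$ be the minimizer. In statements of results, $\Gamma$ is evaluated at $s'=s$.
\end{definition}

\begin{lemma}[When the nonlinearity vanishes]\label{lem:gamma}
Both $a$ and $\Gamma$ are continuous in $s'$. Moreover, $\Gamma=0$ if and only if $|H_t|$ is almost surely bounded by a constant independent of $t$ in the market without the agent. In that case $M_t$ is bounded under every strategy.
\end{lemma}

\begin{proof}
The operator $\cP$ is norm-continuous in $s'$, and Doeblin's bound is uniform. Hence $\mu$ is continuous in total variation and $m$ in the supremum norm, which gives the first claim. If $\Gamma=0$, then $m=ax$ Lebesgue-almost everywhere, and $a=0$ because $m$ is bounded. Under any strategy, $(y_{t-1},\xi_t)$ has a density for $t>d$. So $m_t=0$ for those $t$, and $M_t$ and $H_t$ are bounded. Conversely, without the agent $M_t$ is a martingale and $\E M_t^2/t\to\E m(y,x)^2\ge\Gamma^2$. By~\eqref{eq:HM}, a bound on $H_t$ forces $\Gamma=0$.
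\end{proof}

When $\Gamma>0$, we take $s'$ close enough to $s$ that $\Gamma$ stays bounded away from zero. In units where $s'=1$, set
\[
w(y,x)=\Big(x,\ \frac{m(y,x)-ax}{\Gamma}\Big),\qquad w_t=w(y_{t-1},\xi_t),\qquad \Omega(y)=\int ww^{\top}d\varphi .
\]
Then $|w|\le C(1+|x|)$, $\int w(y,\cdot)\,d\varphi=0$ for every $y$, and $\mu\Omega=I$.

\begin{lemma}[Profit comes from the herd]\label{lem:profit}
For every strategy with $\cK<\infty$:
\begin{enumerate}[label=(\roman*)]
\item On every path, $\lambda\Pi_n=\sum_tX_t\eta_t+\sum_tX_tm_t+O(\sum_t|u_t|)$.
\item $\lambda\E\Pi_n=\E\sum_tX_tm_t-\kappa\,\E\sum_t|u_t|+O(\sqrt{n\cK})$, and $\E\sum_tX_tm_t=-\E\sum_tM_{t-1}\xi_t$.
\item $\E\sum_tX_t\xi_t=\frac12\E\sum_tu_t^2=\frac12n(s'^2-s^2)+O(\sqrt{n\cK}+\cK)$.
\item $\E M_t^2\le Cn(1+\cK)$ for $t\le n$.
\end{enumerate}
Parts (i) and (ii) remain true if $m$ is computed at $s$ instead of $s'$.
\end{lemma}

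\begin{proof}
Let $N_t=\sum_{j\le t}\eta_j$, so that $p_t=p_0+H_t+X_t+N_t$. Since $X_n=0$, we have $\sum_tu_t(X_{t-1}+u_t/2)=0$, and $-\sum_tu_tY_{t-1}=\sum_tX_t\Delta Y_t$ for any sequence $Y$. Therefore
\begin{equation}\label{eq:pathwise}
\lambda\Pi_n=\sum_tX_t\eta_t-\sum_tu_t\big(H_{t-1}+\tfrac12f(y_{t-1})\big)-\kappa\sum_t|u_t| .
\end{equation}
By~\eqref{eq:HM}, the bracket differs from $M_{t-1}$ by a bounded $\cF_{t-1}$-measurable variable. This proves (i). It also proves (ii), because $\E X_t\eta_t=\E M_{t-1}\eta_t=0$ and $\sum_t\E|\hat u_t|\le C\sqrt{n\cK}$.

For (iii), use $\sum_tX_tu_t=\frac12\sum_tu_t^2$, the identity $\E\xi_t^2=s^2+\E u_t^2$, and~\eqref{eq:info}. For (iv), $M$ is a martingale with bounded increments plus the sum of the terms $\E[m_t\mid\cF_{t-1}]$, each of size at most $C\sqrt{k_t}$.
\end{proof}

The last lemma replaces a function of the state by its stationary mean whenever its weight changes slowly.

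\begin{lemma}[Averaging]\label{lem:avg}
Let $(\cH_t)$ be a filtration containing $(\cF_t)$. Let $\tv_t$ be the total-variation distance from $N(0,s'^2)$ of the law of $\xi_t$ given $\cH_{t-1}$. Suppose $\|g\|_\infty\le1$, $\mu g=0$, and $F_t$ is integrable and $\cH_{t-1}$-measurable. Then each partial sum of $\sum_tF_tg(y_{t-1})$ equals a mean-zero martingale with increments at most $C|F_t|$, plus a remainder of size at most
\[
C\Big(|F_1|+\sum_{t\ge2}|\Delta F_t|+\sum_t|F_t|\,\tv_t\Big).
\]
\end{lemma}

\begin{proof}
With $g_t=\E[\hat g(y_t)\mid\cH_{t-1}]$, write
\[
g(y_{t-1})=[\hat g(y_{t-1})-\hat g(y_t)]+[\hat g(y_t)-g_t]+[g_t-\cP\hat g(y_{t-1})].
\]
Multiply by $F_t$ and sum the first term by parts. The second is a martingale difference, and the third is at most $C\,\tv_t$ in size.
\end{proof}

\section{Prices cannot see linear profit}\label{sec:linear}

We begin with a regulator who knows $s$ exactly. Let $V_n(\varepsilon)$ be the supremum of $\E\Pi_n$ over all strategies with $\KL(Q_n\|P_{n,s})\le\varepsilon$.

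\begin{theorem}[The order of covert profit]\label{thm:order}
Fix $f$, $s$, $\lambda$, and $\kappa$. There are positive constants $c,C,n_0$ such that, for all $n\ge n_0$ and $0<\varepsilon\le1$:
\begin{enumerate}[label=(\roman*)]
\item If $\Gamma=0$, then $V_n(\varepsilon)\le C\sqrt{n\varepsilon}$.
\item If $\Gamma>0$, then $cn\sqrt\varepsilon\le V_n(\varepsilon)\le Cn\sqrt\varepsilon$. The lower bound is achieved with $|u_t|\le C$ and $\sum_t|u_t|\le C\sqrt n$ on every path.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} By Cauchy--Schwarz,
\[
\Big|\E\sum_tM_{t-1}\xi_t\Big|=\Big|\E\sum_tM_{t-1}\hat u_t\Big|\le C\Big(\varepsilon\sum_t\E M_{t-1}^2\Big)^{1/2}.
\]
Both bounds now follow from Lemmas~\ref{lem:gamma} and~\ref{lem:profit}.

\emph{Lower bound.} Take $s=s'=1$ and let $G(y,u)=\int w_2(y,x+u)\,\varphi(dx)$. Uniformly in $y$,
\[
G(y,u)=u\,\Omega_{12}(y)+O(u^2),\qquad \mu\Omega_{12}=0 .
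\]
Gaussian convolution is injective and $w_2\ne0$, so there is a $u_*$ for which $G(\cdot,u_*)$ is not $\mu$-almost everywhere zero. Since $G(-y,-u)=-G(y,u)$, we may assume that $\mathcal A=\{y:G(y,u_*)>0\}$ has positive measure. Put $g_*=\int_{\mathcal A}G(y,u_*)\,\mu(dy)>0$.

The basic strategy has three stages of $\lfloor n/3\rfloor$ periods each.
\begin{enumerate}[label=\arabic*.,leftmargin=2em]
\item Buy a total of $(1+|u_*|)\sqrt n$ in equal orders.
\item In each period, toss a coin with heads probability $n^{-1/2}$. At each of the first $\lfloor\sqrt n\rfloor$ heads, submit $u_*$ if $y_{t-1}\in\mathcal A$. Otherwise do not trade.
\item Sell the inventory in equal orders.
\end{enumerate}
Orders and turnover obey the stated bounds, and $X_t\ge\sqrt n$ during stage 2.

Let $\cH_t$ record the news and coins up to time $t$. Given $\cH_{t-1}$, the $\chi^2$-divergence of $\xi_t$ from $\varphi$ is $e^{u_t^2}-1=O(1/n)$ in stages 1 and 3. In stage 2 it is at most $(e^{u_*^2}-1)/n$. By convexity, the bound $C/n$ also holds given $\cF_{t-1}$. Multiplying over periods gives $1+\chi^2(Q_n\|P_{n,s})\le(1+C/n)^n\le e^C$.

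By Lemma~\ref{lem:profit},
\[
\lambda\E\Pi_n=\Gamma\,\E\sum_tX_{t-1}G(y_{t-1},u_t)+O(\sqrt n).
\]
We apply Lemma~\ref{lem:avg}, with $\tv_t=O(n^{-1/2})$, to two sets of weights that are bounded and have bounded total variation. In stages 1 and 3 take $F_t=X_{t-1}u_t$ and the function $\Omega_{12}$. These stages contribute $O(\sqrt n)$ to the sum. In stage 2 take
\[
F_t=n^{-1/2}X_{t-1}\mathbf 1[\text{fewer than $\lfloor\sqrt n\rfloor$ heads before }t]
\]
and the function $\mathbf 1_{\mathcal A}G(\cdot,u_*)-g_*$. This stage contributes $g_*\sum_t\E F_t+O(\sqrt n)$, and $\E F_t\ge\frac12$ for large $n$ by Markov's inequality. So the basic strategy earns at least a constant times $n$.

Finally, run the basic strategy with probability $e^{-C/2}\sqrt\varepsilon$, and otherwise do nothing. This multiplies profit by that probability and the $\chi^2$-divergence by its square. Since $\KL\le\chi^2$, the budget is met.
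\end{proof}

\begin{corollary}[Herds and stress]\label{cor:sign}
For the sign rule with $\beta\ne0$, put $q=\Phi(\beta/s)$. Then
\[
\Gamma=\frac{|\beta|\sqrt{q(1-q)-\varphi(\beta/s)^2}}{1-q}>0 .
\]
For the rule with riders and market makers, $\Gamma>0$ for every $h>0$ and every $z$.
\end{corollary}

\begin{proof}
For the sign rule, $\cP f=(2q-1)f$. Hence, with $D=\sgn y$,
\begin{equation}\label{eq:signm}
m(y,x)=\frac{\beta\,[\sgn(\beta D+x)-(2q-1)D]}{2(1-q)} .
\end{equation}
This gives $\E m^2=\beta^2q/(1-q)$ and $a=\beta\varphi(\beta/s)/(s(1-q))$, and $\Gamma^2=\E m^2-a^2s^2$. Under both rules, $H_t$ is a nonzero multiple of $\sum_{j<t}D_j$ plus a bounded term. Runs of every length have positive probability, so $\Gamma>0$ by Lemma~\ref{lem:gamma}.
\end{proof}

The numerator is even in $\beta$, and $1/(1-q)$ is the expected length of a run of negative returns, the stress length at threshold zero in~\cite{aldridge}. So the values of $\Gamma$ in markets with feedback $+\beta$ and $-\beta$ are in the same ratio as their stress lengths. The next section shows that the same is true of their covert profits.

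\section{The exact price of stealth}\label{sec:exact}

A regulator estimates $s$, so its test must control false alarms over some interval of volatilities. The next definition describes strategies that hide from such a test however short the interval is.

\begin{definition}[Covert and moderate strategies]
A sequence of strategies, one for each horizon $n$, is \emph{$\varepsilon$-covert} if there are $s_n\to s$ with $\limsup_n\KL(Q_n\|P_{n,s_n})\le\varepsilon$. It is \emph{moderate} if $\max_t\E|X_t|^3=o(n^2)$.
\end{definition}

Moderation permits inventories far above the natural scale $\sqrt n$. It excludes lotteries that take a position of order $n$ with probability of order $1/n$. The function
\[
\mathcal I(\rho)=2\rho\arctan\rho-\log(1+\rho^2)
\]
increases from $0$ to $\infty$ on $[0,\infty)$, so each $\varepsilon>0$ equals $\mathcal I(\rho)$ for exactly one $\rho>0$.

\begin{theorem}[The profit--evidence frontier]\label{thm:main}
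Let $\Gamma>0$, $\kappa\ge0$, $\rho>0$, and $\varepsilon=\mathcal I(\rho)$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Converse.} Every moderate $\varepsilon$-covert sequence has $\limsup_n\E\Pi_n/n\le\rho\,s\Gamma/\lambda$.
\item \textbf{Attainment.} There is a moderate $\varepsilon$-covert sequence with expected turnover $o(n)$ and $\E\Pi_n/n\to\rho\,s\Gamma/\lambda$.
\end{enumerate}
\end{theorem}

For example, take the sign rule with $\beta=s$, so that $\Gamma\approx1.73s$, and let $\varepsilon=0.02$. Then $\rho\approx0.14$ and the agent earns about $0.24\,s^2/\lambda$ per period. A test with a $5\%$ false-alarm rate has limiting power at most $15\%$. With $\beta=-s$, the profit is smaller by a factor of $5.3$.

Both proofs use $\gamma=2\arctan\rho\in(0,\pi)$ and the following functions of an angle $\theta\in(0,\pi)$:
\[
\alpha=\gamma\cot\theta,\qquad \nu=\gamma\tan\frac\theta2,\qquad \ell=(-\alpha,\gamma),\qquad K=(1-\cos\theta,\ \sin\theta).
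\]
They satisfy
\begin{equation}\label{eq:trig}
|\ell|^2=\frac{\gamma^2}{\sin^2\theta}=-\gamma\frac{d\alpha}{d\theta},\qquad
\alpha+\nu=\alpha+K\cdot\ell=\frac{\gamma}{\sin\theta},\qquad
\frac{\nu^2+\gamma^2}{2(\alpha+\nu)}=\nu,\qquad |K|^2=2K_1 .
\end{equation}
Also,
\begin{equation}\label{eq:logcos}
\int_0^\gamma\tan\frac\theta2\,d\theta=\log(1+\rho^2)=\gamma\rho-\varepsilon .
\end{equation}

\subsection{No strategy does better}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $s'=s_n$ and rescale it to $1$. We have $m_t=a\xi_t+\Gamma w_{t,2}$. By Lemma~\ref{lem:profit}(iii), the term $a\xi_t$ contributes $o(n)$ to the profit. It therefore suffices to show that $W=\E\sum_tX_tw_{t,2}$ is at most $\rho n+o(n)$.

\emph{Step 1: the regulator's estimate of the inventory.} Define
\[
\hat X_t=\E[X_t\mid\cF_t],\qquad \bar X_t=\E[X_t\mid\cF_{t-1}]=\hat X_{t-1}+\hat u_t,\qquad \zeta_t=\hat X_t-\bar X_t .
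\]
The $\zeta_t$ are martingale differences, and $W=\E\sum_t(\bar X_t+\zeta_t)w_{t,2}$. Because $X_n=0$, we have $\hat X_t=-\E[\sum_{j>t}\hat u_j\mid\cF_t]$ and $\sum_t\zeta_t=-\sum_t\hat u_t$. Since $\sum_t\E\hat u_t^2=O(1)$, it follows that
\begin{equation}\label{eq:apriori}
\E\bar X_t^2\le\E\hat X_t^2=O(n),\qquad \sum_t\E\zeta_t^2=O(n).
\end{equation}

\emph{Step 2: prices know no more than the news.} The process $\E[N_t\mid\cF_t]=\sum_{j\le t}\xi_j-\hat X_t$ is a martingale with increments $\xi_t-\hat u_t-\zeta_t$. Moreover, $\E(\xi_t-\hat u_t)^2=\E\eta_t^2+\E(u_t-\hat u_t)^2$. Jensen's inequality gives
\[
\sum_{j\le t}\E(\xi_j-\hat u_j-\zeta_j)^2\le\E N_t^2\le\sum_{j\le t}\E(\xi_j-\hat u_j)^2 .
\]
Expanding the left side,
\begin{equation}\label{eq:constraint}
\sum_{j\le t}\E\big[2\zeta_j\xi_j-\zeta_j^2\big]\ge0\qquad\text{for every }t.
\end{equation}

\emph{Step 3: multipliers.} Fix $\theta_*\in(0,\pi-\gamma)$, and evaluate $\alpha_t,\nu_t,\ell_t$ at the angle $\theta_*+\gamma(1-t/n)$. Constants may now depend on $\gamma$ and $\theta_*$. The $\nu_t$ are positive and decreasing, so summing~\eqref{eq:constraint} by parts yields
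\begin{equation}\label{eq:nu}
\sum_t\nu_t\,\E\big[2\zeta_t\xi_t-\zeta_t^2\big]\ge0 .
\end{equation}
Next, $\sum_t\E[\alpha_{t+1}\hat X_t^2-\alpha_t\hat X_{t-1}^2]=0$, since $\hat X_0=\hat X_n=0$. In this sum,
\[
\alpha_{t+1}-\alpha_t=\frac{|\ell_t|^2}{n}+O(n^{-2}),\qquad
\E[\hat X_t^2-\hat X_{t-1}^2]=\E[2\bar X_t\xi_t-\hat u_t^2+\zeta_t^2].
\]
Together with~\eqref{eq:apriori}, these give
\begin{equation}\label{eq:riccati}
\sum_t\E\Big[\frac{|\ell_t|^2}{n}\bar X_t^2+2\alpha_t\bar X_t\xi_t+\alpha_t\zeta_t^2\Big]=O(1).
\end{equation}
Add half of~\eqref{eq:nu} to $\gamma W$ and subtract half of~\eqref{eq:riccati}. With $c_t=\bar X_t\ell_t/n$, we obtain
\begin{equation}\label{eq:split}
\frac{\gamma W}{n}\le\sum_t\E\Big[c_t\cdot w_t-\frac{|c_t|^2}{2}\Big]
+\frac1n\sum_t\E\Big[\zeta_t\,(\nu_t,\gamma)\cdot w_t-\frac{\alpha_t+\nu_t}{2}\zeta_t^2\Big]+O(1/n).
\end{equation}

\emph{Step 4: the first sum.} For all $c\in\mathbb R^2$ and all $y$,
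\[
\log\int e^{c\cdot w(y,x)}\varphi(dx)\le\tfrac12c^\top\Omega(y)c+C|c|^3 .
\]
This follows from Taylor's theorem when $|c|\le1$, and from $|w|\le C(1+|x|)$ when $|c|>1$. Apply~\eqref{eq:dv} conditionally on $\cF_{t-1}$. The first sum in~\eqref{eq:split} is at most
\[
\cK+\tfrac12\sum_t\E\,c_t^\top\big(\Omega(y_{t-1})-I\big)c_t+C\sum_t\E|c_t|^3 .
\]
Moderation makes the last term $o(1)$. For the middle term, apply Lemma~\ref{lem:avg} with $\cH_t=\cF_t$ and with the entries of $c_tc_t^\top$ as weights. Since $\Delta\bar X_t=\zeta_{t-1}+\hat u_t$, the bounds~\eqref{eq:apriori} give $\E|c_t|^2=O(1/n)$ and $\sum_t\E|\Delta c_t|^2=O(1/n)$. Thus $\E|F_1|+\sum_t\E|\Delta F_t|=O(n^{-1/2})$. By the inequalities of H\"older and Pinsker,
\[
\sum_t\E|c_t|^2\tv_t\le\Big(\sum_t\E|c_t|^3\Big)^{2/3}\cK^{1/3}=o(1).
\]
So the first sum is at most $\varepsilon+o(1)$.

\emph{Step 5: the second sum.} Maximizing over $\zeta_t$ bounds the second term of~\eqref{eq:split} by
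\[
\frac1n\sum_t\frac{\E\big((\nu_t,\gamma)\cdot w_t\big)^2}{2(\alpha_t+\nu_t)} .
\]
By~\eqref{eq:info}, we may replace $w_tw_t^\top$ by $\Omega(y_{t-1})$ at a cost of $O(n^{-1/2})$. By Lemma~\ref{lem:avg}, with deterministic weights, we may then replace $\Omega$ by $I$ at the same cost. By~\eqref{eq:trig}, what remains is $n^{-1}\sum_t\nu_t$. Hence
\[
\limsup_n\frac{\gamma W}{n}\le\varepsilon+\int_{\theta_*}^{\theta_*+\gamma}\tan\frac\theta2\,d\theta .
\]
As $\theta_*\to0$, the right side tends to $\gamma\rho$ by~\eqref{eq:logcos}.
\end{proof}

\subsection{An optimal strategy}\label{sec:strategy}

The strategy has three parameters: an order variance $\delta>0$, the variance $v>0$ of a secret, and a time $\tau<1$ at which liquidation begins. We take limits in the order
\begin{equation}\label{eq:limits}
n\to\infty,\quad\text{then }\delta\to0,\quad\text{then }v\to0,\quad\text{then }\tau\to1 .
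\end{equation}
Constants written $C$ do not depend on these parameters. Bounds written $O(\cdot)$ or $o(\cdot)$ as $n\to\infty$ may depend on them. Let $s'=s/\sqrt{1-\delta}$ and rescale it to $1$, so that the news has variance $1-\delta$. Independent $N(0,\delta)$ orders would then produce exactly the law $P_{n,s'}$.

\paragraph{Steering in two directions.} Let $u\sim N(0,\delta)$ be independent of the news $\eta$. The map that sends $b(y,u)$ to
\[
\psi(y,x)=\E[b(y,u)\mid u+\eta=x]
\]
is a contraction from $L^2(\mu\otimes N(0,\delta))$ to $L^2(\mu\otimes\varphi)$. It sends $g(y)\mathrm{He}_j(u/\sqrt\delta)$ to $\delta^{j/2}g(y)\mathrm{He}_j(x)$, where $\mathrm{He}_j$ is the $j$th Hermite polynomial. So $w$ can be approximated arbitrarily well by images of $\mathbb R^2$-valued functions $b$ with $\E b(y,u)=0$ for every $y$. After truncating and recentering, we may take $b$ bounded. Put
\[
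A(y)=\int w\psi^\top d\varphi,\qquad \Psi(y)=\int\psi\psi^\top d\varphi .
\]
Choosing a close approximation and multiplying $b$ by a matrix near $I$, we arrange that
\[
\mu A=I,\qquad \mu\Psi\preceq(1+\delta)I .
\]
For small $c\in\mathbb R^2$, an order with density $1+c\cdot b(y,\cdot)$ relative to $N(0,\delta)$ gives $\xi$ the density $1+c\cdot\psi(y,\cdot)$ relative to $\varphi$. The mean of $w$ is then $A(y)c$.

\paragraph{Trading.} Let $n_1=\lfloor\tau n\rfloor$. In period $t\le n_1$, evaluate $\alpha,\ell,K$ at $\theta=\gamma(1-t/n)$. Set $x_0=0$ and draw a secret $z_0\sim N(0,v)$. Define
\[
c_t=\frac1{\sqrt n}\Big(\ell x_{t-1}+\frac{Kz_{t-1}}{v}\Big),\qquad \tilde c_t=c_t\,\mathbf 1\big[|c_t|\le n^{-1/4}\big].
\]
Draw $u_t$ with density $1+\tilde c_t\cdot b(y_{t-1},\cdot)$ relative to $N(0,\delta)$. For large $n$ this density lies in $[\frac12,2]$. With $B_t=n^{-1/2}\sum_{j\le t}w_j$, update
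\begin{equation}\label{eq:update}
\Delta x_t=-\frac{\alpha x_{t-1}}{n}+K\cdot\Big(\Delta B_t-\frac{\ell x_{t-1}}{n}\Big),\qquad
\Delta z_t=\frac{K_1z_{t-1}}{nv}-K\cdot\Big(\Delta B_t-\frac{\ell x_{t-1}}{n}\Big).
\end{equation}
Note that $\Delta(x_t+z_t)=c_{t,1}/\sqrt n$. In units of $\sqrt n$, the variable $x_t$ tracks the part of the inventory that can be inferred from prices, and $z_t$ tracks the hidden part.

\paragraph{Liquidation.} The remaining $n_2=n-n_1$ orders are independent $N(0,\delta)$ variables conditioned to sum to $-X_{n_1}$.

\medskip
Let $\cH_t$ be generated by $z_0$ and by the orders and news up to time $t$. In formulas involving continuous time $t\in[0,1)$, we use $\theta=\gamma(1-t)$. Define
\[
\omega(t)=\frac2\gamma\sin^2\theta\,\Big(\rho-\tan\frac\theta2\Big),
\]
which solves $\omega'=-2\alpha\omega+|K|^2$ with $\omega(0)=0$. Let $\chi(t)\in\mathbb R^2$ solve $\chi'=\ell\omega+K-\alpha\chi$ with $\chi(0)=0$.

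\begin{lemma}[Second moments]\label{lem:moments}
Fix $\delta,v,\tau$. Uniformly in $t\le n_1$, and up to errors $o(1)$ as $n\to\infty$,
\[
\E x_t^2=\omega(t/n),\qquad \E z_t^2=v,\qquad \E x_tz_t=0,\qquad \E B_tz_t=0,\qquad \E B_tx_t=\chi(t/n).
\]
The error $R_t=X_t/\sqrt n-(x_t+z_t-z_0)$ satisfies $\|R_t\|_2\le\sqrt{2\delta}+o(1)$. Finally, $\max_{t\le n}\E X_t^4=O(n^2)$.
\end{lemma}

\begin{proof}
Let $e_t=n^{-1/2}\sum_{j\le t}(A(y_{j-1})\tilde c_j-c_j)_1$ and $Z_t=(x_t,z_t,B_t,e_t)$. Given $\cH_{t-1}$, the vector $w_t$ has mean $A(y_{t-1})\tilde c_t$, second moment $\Omega(y_{t-1})+O(n^{-1/4})$, and bounded fourth moment. Thus
\[
|\E[\Delta Z_t\mid\cH_{t-1}]|=O(|Z_{t-1}|/n),\qquad |\Delta Z_t|=O\big(|Z_{t-1}|/n+|w_t|/\sqrt n\big).
\]
Expanding gives $\E|Z_t|^4\le(1+O(1/n))\E|Z_{t-1}|^4+O(1/n)$. Hence $\E|Z_t|^4=O(1)$ and $\Prob(\tilde c_t\ne c_t)=O(1/n)$.

It follows that, up to an error $o(1/n)$ in $L^1$, the matrix $\E[\Delta(Z_tZ_t^\top)\mid\cH_{t-1}]$ is $1/n$ times a quadratic polynomial in $Z_{t-1}$. Its coefficients are smooth in $t/n$ and affine in $A(y_{t-1})$ and $\Omega(y_{t-1})$. Apply Lemma~\ref{lem:avg}, taking $F_t$ to be $1/n$ times a smooth coefficient times a monomial in $Z_{t-1}$ of degree at most two. Here
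\[
\sum_t\E F_t^2=O(1/n),\qquad \sum_t\E|\Delta F_t|=O(n^{-1/2}),\qquad \tv_t=O(n^{-1/4}).
\]
So in every partial sum we may replace $A$ and $\Omega$ by $I$, with an error that is uniformly $o(1)$ in $L^1$. By Gronwall's inequality, the second moments of $Z_t$ converge uniformly to those of the linear system
\begin{align*}
dB&=(\ell x+Kz/v)\,dt+d\mathcal W,& dx&=(-\alpha x+2K_1z/v)\,dt+K\cdot d\mathcal W,\\
de&=0,& dz&=-(K_1z/v)\,dt-K\cdot d\mathcal W .
\end{align*}
Here $\mathcal W$ is a planar Brownian motion, and we used $|K|^2=2K_1$. The moment equations of this system are
\begin{align*}
(\E z^2)'&=2K_1(1-\E z^2/v),\\
(\E xz)'&=-(\alpha+K_1/v)\,\E xz+2K_1(\E z^2/v-1),\\
(\E Bz)'&=-(K_1/v)\,\E Bz+\ell\,\E xz+K(\E z^2/v-1).
\end{align*}
They give $\E z^2=v$, $\E xz=0$, and $\E Bz=0$. The equations for $\E x^2$ and $\E Bx$ then reduce to those defining $\omega$ and $\chi$. Also $\E e^2=0$.

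Finally, $\sqrt n(R_t-e_t)=\sum_{j\le t}(u_j-\E[u_j\mid\cH_{j-1}])$ is a martingale. Its increments have variance at most $2\delta$ and bounded conditional fourth moment. This proves the bound on $R_t$ and the fourth-moment bound for $t\le n_1$. After $n_1$, the inventory is a Gaussian bridge from $X_{n_1}$ to $0$, which obeys the same bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Write $\cK=\cK_1+\cK_2$, where $\cK_1=\sum_{t\le n_1}\E k_t$.

\emph{Step 1: evidence given the secret.} The vector $\tilde c_t$ is a function of $z_0$ and past prices. Given these, $\xi_t$ has density $1+\tilde c_t\cdot\psi$, whose divergence from $\varphi$ is $(\frac12+o(1))\,\tilde c_t^\top\Psi(y_{t-1})\tilde c_t$. Let $\cK_1^*$ be the expected sum of these divergences over $t\le n_1$. Averaging $\Psi$ as in Lemma~\ref{lem:moments}, we obtain
\begin{equation}\label{eq:kstar}
\limsup_n\cK_1^*\le(1+\delta)\int_0^\tau\Big(\frac{|\ell|^2\omega}{2}+\frac{K_1}{v}\Big)dt .
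\end{equation}

\emph{Step 2: the secret cancels the large term.} The chain rule gives
\[
\cK_1=\cK_1^*-\mathrm I(z_0;\xi_1,\dots,\xi_{n_1}),
\]
where $\mathrm I$ is mutual information. By~\eqref{eq:update}, $x_t$ depends only on prices. Hence $z_{n_1}=J(z_0-g)$ for a function $g$ of prices, where $J=\prod_{t\le n_1}(1+K_1/(nv))$. Among variables with a given second moment, the centered Gaussian has the largest entropy. Therefore
\[
\mathrm I(z_0;\xi_1,\dots,\xi_{n_1})\ge\frac12\log\frac{v}{\E(z_0-g)^2}=\log J+\frac12\log\frac{v}{\E z_{n_1}^2}\longrightarrow\int_0^\tau\frac{K_1}{v}\,dt .
\]
As $n\to\infty$ and then $\delta\to0$, the upper limit of $\cK_1$ is thus at most
\[
\frac12\int_0^1|\ell|^2\omega\,dt=\int_0^\gamma\Big(\rho-\tan\frac\theta2\Big)d\theta=\varepsilon .
\]

\emph{Step 3: evidence from liquidation.} Given $\cH_{n_1}$, the last $n_2$ shocks are Gaussian with common mean $-X_{n_1}/n_2$ and covariance $I-\delta\mathbf 1\mathbf 1^\top/n_2$. By convexity of the divergence,
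\[
\cK_2\le\frac{\E X_{n_1}^2}{2n_2}-\frac{\delta+\log(1-\delta)}{2} .
\]
Lemma~\ref{lem:moments} gives
\begin{equation}\label{eq:left}
\|X_{n_1}\|_2/\sqrt n\le\sqrt{\omega(\tau)}+2\sqrt v+\sqrt{2\delta}+o(1).
\end{equation}
Since $\omega(\tau)\le C(1-\tau)^2$, we have $\cK_2\to0$ in the limit~\eqref{eq:limits}.

\emph{Step 4: profit.} Expected turnover is at most $(\sqrt{2\delta}+o(1))n$, so fees per period vanish in the limit. By Lemma~\ref{lem:profit}(ii), it remains to evaluate $-n^{-1}\E\sum_tM_{t-1}\xi_t$. By Cauchy--Schwarz and Lemma~\ref{lem:profit}(iv), periods after $n_1$ contribute at most $C\sqrt{(1+\cK)\cK_2}$ in absolute value, which tends to zero.

For $t\le n_1$, we have $M_{t-1}=\sqrt n\,(a,\Gamma)\cdot B_{t-1}$ and $\E[\xi_t\mid\cH_{t-1}]=(A(y_{t-1})\tilde c_t)_1$. Averaging $A$ and using Lemma~\ref{lem:moments}, the contribution of these periods converges as $n\to\infty$ to
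\[
(a,\Gamma)\cdot\int_0^\tau\alpha\chi\,dt=(a,\Gamma)\cdot\Big(\int_0^\tau(\ell\omega+K)\,dt-\chi(\tau)\Big).
\]
The derivative $(\chi/\sin\theta)'=(\ell\omega+K)/\sin\theta$ is bounded, so $\chi(\tau)\to0$ as $\tau\to1$. The first component of $\ell\omega+K$ is $\omega'/2$, whose integral over $[0,1]$ is zero. The integral of the second is
\[
\frac1\gamma\int_0^\gamma\big[\rho(1-\cos2\theta)-\sin\theta+\sin2\theta\big]d\theta
=\rho+\frac{\sin^2\gamma-\rho\sin\gamma\cos\gamma-(1-\cos\gamma)}{\gamma}=\rho,
\]
because $\rho\sin\gamma=1-\cos\gamma$. Returning to the original units and using Lemma~\ref{lem:gamma}, we find that $\E\Pi_n/n\to\rho\,s\Gamma/\lambda$ in the limit~\eqref{eq:limits}.

\emph{Step 5: one sequence.} Choose parameters $(\tau_j,v_j,\delta_j)$, with $\delta_j\to0$, and increasing thresholds $n^{(j)}$ such that the following holds for all $n\ge n^{(j)}$. The divergence is at most $\varepsilon+1/j$, the profit per period is within $1/j$ of $\rho s\Gamma/\lambda$, the expected turnover is at most $n/j$, and $\max_t\E|X_t|^3\le n^2/j$. Use the $j$th parameters when $n^{(j)}\le n<n^{(j+1)}$. Then $s_n=s/\sqrt{1-\delta_j}\to s$, and the sequence has all the stated properties.
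\end{proof}

\section{Hedged profit is nearly certain}\label{sec:sure}

An inventory of order $\sqrt n$ exposes the agent to news risk of order $n$. Call a sum $\sum_th_t\eta_t$ a \emph{bet} if each $h_t$ is square-integrable and $\cG_{t-1}$-measurable. A bet has mean zero and does not affect the pool. If the news is the return of a frictionless outside market, a bet is a position in that market.

\begin{theorem}[Covert arbitrage]\label{thm:sure}
The sequence in Theorem~\ref{thm:main}(ii) can be chosen, together with bets, so that
\[
\Prob\Big(\Pi_n+\sum_th_t\eta_t\ge cn\Big)\longrightarrow1
\qquad\text{for every }c<\frac{s\Gamma}{\lambda}\cdot\frac{\log(1+\rho^2)}{2\arctan\rho}.
\]
\end{theorem}

\begin{proof}
Use the strategy and units of Section~\ref{sec:strategy}. Write $Y\approx Y'$ if $\E|Y-Y'|\to0$ in the limit~\eqref{eq:limits}, taking upper limits at each stage. Write $Y\simeq Y'$ if this holds after adding a bet. Let $\bar x_t=x_t+z_t$, so that
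\begin{equation}\label{eq:xbar}
\Delta\bar x_t=\frac1n\Big(-\alpha x_{t-1}+\frac{K_1z_{t-1}}{v}\Big).
\end{equation}
By Lemma~\ref{lem:profit}(i) and the turnover bound, $\lambda\Pi_n/n\simeq n^{-1}\sum_tX_{t-1}m_t$.

\emph{Step 1: liquidation is negligible.} Let $t>n_1$ and $j=n-t+1$. Given $\cH_{t-1}$, the shock $\xi_t$ is $N(-X_{t-1}/j,\,1-\delta/j)$. Hence $|\E[m_t\mid\cH_{t-1}]|\le C(|X_{t-1}|+1)/j$. Also $\E X_{t-1}^2\le(j/n_2)\E X_{n_1}^2+\delta j$. Splitting into conditional means and martingale differences gives
\[
\frac1n\E\Big|\sum_{t>n_1}X_{t-1}m_t\Big|\le C(\iota+\sqrt\iota)+o(1),\qquad \iota=\frac{\E X_{n_1}^2}{n}+\delta .
\]
This tends to zero by~\eqref{eq:left}. From now on, sums run over $t\le n_1$.

\emph{Step 2: replace the inventory by $\bar x$.} We have $X_t/\sqrt n=\bar x_t-z_0+R_t$. The martingale part of $\sum_tR_{t-1}\Delta B_t$ has $L^2$ norm at most $C\max_t\|R_t\|_2$. By~\eqref{eq:info}, its remaining part has $L^1$ norm at most $C\max_t\|R_t\|_2\sqrt{\cK_1^*}$. Both vanish as $n\to\infty$ and $\delta\to0$, by Lemma~\ref{lem:moments} and~\eqref{eq:kstar}. By Lemma~\ref{lem:profit}(iv), $z_0M_{n_1}/\sqrt n\approx0$. Therefore
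\[
\lambda\Pi_n/n\simeq\sum_t\bar x_{t-1}\big(a\,\Delta B_{t,1}+\Gamma\,\Delta B_{t,2}\big).
\]
Now $\Delta B_{t,1}=\eta_t/\sqrt n+\Delta\bar x_t+\Delta R_t$. Let $g$ be a smooth function of $\theta\in(0,\pi)$. Summation by parts and~\eqref{eq:xbar} show that $\sum_tg\,\bar x_{t-1}\Delta R_t\approx0$. Hence
\begin{equation}\label{eq:B1}
\sum_tg\,\bar x_{t-1}\Delta B_{t,1}\simeq\sum_tg\,\bar x_{t-1}\Delta\bar x_t .
\end{equation}
For $g=1$, the right side is $\approx\frac12(\bar x_{n_1}^2-z_0^2)\approx0$. So only the term with $\Gamma$ remains.

\emph{Step 3: complete the square.} By~\eqref{eq:trig}, the update for $x$ can be rearranged as
\[
\Delta B_{t,2}=\frac{\Delta x_t}{\sin\theta}+\frac{\gamma x_{t-1}}{n\sin^2\theta}-\tan\frac\theta2\,\Delta B_{t,1}.
\]
Substitute $x=\bar x-z$, and use~\eqref{eq:B1} and $\E z_t^2=v+o(1)$. Since $1/\sin\theta-\tan(\theta/2)=\cot\theta$,
\[
\sum_t\bar x_{t-1}\Delta B_{t,2}\simeq\sum_t\Big[\cot\theta\;\bar x_{t-1}\Delta\bar x_t+\frac{\gamma\bar x_{t-1}^2}{n\sin^2\theta}\Big]-\sum_t\frac{\bar x_{t-1}\Delta z_t}{\sin\theta}.
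\]
Sum the first and last terms by parts, using~\eqref{eq:xbar}. The boundary term $\frac12\cot\theta\;\bar x_{n_1}^2$ vanishes in the limit because $\omega(\tau)\le C(1-\tau)^2$. Every term that contains a factor $z$ and no factor $1/v$ vanishes as $v\to0$. This leaves
\begin{equation}\label{eq:squares}
\sum_t\bar x_{t-1}\Delta B_{t,2}\simeq\frac1n\sum_t\frac{\gamma\bar x_{t-1}^2}{2\sin^2\theta}+\frac1n\sum_t\tan\frac\theta2\cdot\frac{z_{t-1}^2}{v}.
\end{equation}

\emph{Step 4: the last sum concentrates.} By the $L^1$ averaging in Lemma~\ref{lem:moments}, the conditional mean of $\Delta(z_t^2)$ may be replaced by $2K_1(1-z_{t-1}^2/v)/n$ in any sum with smooth weights. The martingale differences of $z_t^2$ have total variance at most $Cv+o(1)$. Hence
\[
\frac1n\sum_t\tan\frac\theta2\,\Big(1-\frac{z_{t-1}^2}{v}\Big)\approx\sum_t\frac{\Delta(z_t^2)}{2\sin\theta}\approx0,
\]
where the last step is summation by parts. By~\eqref{eq:logcos}, the last sum in~\eqref{eq:squares} is therefore $\approx\log(1+\rho^2)/\gamma$. The other sum is nonnegative.

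So, after a bet, $\lambda\Pi_n/n$ is at least $\Gamma\log(1+\rho^2)/\gamma$ up to an error that vanishes in $L^1$. In Step 5 of the previous proof, require also that this error be at most $1/j$. Markov's inequality and a return to the original units finish the proof.
\end{proof}

\section{What removes the profit}\label{sec:remove}

The strategies above use large inventories, nonlinear feedback, and private randomization. Each is needed in the following sense.

\begin{proposition}[Three limits on covert profit]\label{prop:remove}
Fix $\varepsilon>0$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Position limits.} If $|X_t|\le L$ on every path, with $L\ge1$, and $\cK\le\varepsilon$, then
\[
\E\Pi_n\le C\big(L\sqrt{n\varepsilon}+n^{3/4}L^{1/2}\varepsilon^{1/4}\big).
\]
This is $o(n)$ when $L=o(\sqrt n)$.
\item \textbf{Linear feedback.} Replace the bounded rule by $f=\vartheta r_{t-1}$ with $|\vartheta|<1$. Then every $\varepsilon$-covert sequence has $\E\Pi_n\le o(n)$. If $s_n=s$, then $\E\Pi_n\le O(\sqrt n)$.
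\item \textbf{Deterministic agents.} Under the sign rule, every moderate $\varepsilon$-covert sequence that does not use its seed has $\E\Pi_n\le o(n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Use $\hat X_t$, $\bar X_t$, and $\zeta_t$ from the proof of Theorem~\ref{thm:main}(i). Summing the identity $\E[\hat X_t^2-\hat X_{t-1}^2]=\E[2\hat X_{t-1}\hat u_t+\hat u_t^2+\zeta_t^2]$ gives $\sum_t\E\zeta_t^2\le2L\sum_t\E|\hat u_t|\le CL\sqrt{n\varepsilon}$. By~\eqref{eq:info} and Cauchy--Schwarz,
\[
\E\sum_tX_tm_t=\E\sum_t(\bar X_t+\zeta_t)m_t\le CL\sqrt{n\varepsilon}+C\Big(n\sum_t\E\zeta_t^2\Big)^{1/2}.
\]
Now apply Lemma~\ref{lem:profit}(ii).

(ii) Identity~\eqref{eq:pathwise} and Lemma~\ref{lem:profit}(iii) do not use the boundedness of $f$. Here $H_t=a(\sum_{j\le t}\xi_j+r_0-r_t)$ with $a=\vartheta/(1-\vartheta)$. Also $\sum_t\E r_t^2\le C(r_0^2+\sum_t\E\xi_t^2)=O(n)$. The terms involving $r_0$ and $r_{t-1}$ in~\eqref{eq:pathwise} thus have expectation $O(\sqrt n)$, and
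\[
\lambda\E\Pi_n\le a\,\E\sum_tX_t\xi_t+O(\sqrt n)=\tfrac12an(s_n^2-s^2)+O(\sqrt n).
\]

(iii) By induction, prices determine the past news, so $u_t=\hat u_t$ and $\sum_t\E u_t^2=O(1)$. Compute $m$ at $s$. By~\eqref{eq:signm}, for $t\ge2$,
\[
\E[m_t\mid\cG_{t-1}]=au_t+O\big(\min(u_t^2,|u_t|)\big),
\]
with the same slope $a$ for both values of $D_{t-1}$. The first period and the linear terms contribute $O(1)$ to $\E\sum_tX_tm_t$. Since $\min(u^2,|u|)^{3/2}\le u^2$, H\"older's inequality bounds the rest by $C(\sum_t\E|X_t|^3)^{1/3}(\sum_t\E u_t^2)^{2/3}=o(n)$.
\end{proof}

\section{Implications for regulation}\label{sec:reg}

Detecting a herd and detecting an agent that exploits it are different problems. The first becomes easy as data accumulate~\cite{aldridge}. When $\Gamma>0$, the second does not: an agent that plans for the length of the audit keeps a fixed profit per period at a fixed risk of detection. By~\eqref{eq:pathwise}, the statistic $-\lambda^{-1}\sum_t\xi_t(H_{t-1}+\frac12f(y_{t-1}))$ is an unbiased estimate of expected gross profit that uses prices alone. Theorem~\ref{thm:order} shows that neither it nor any other statistic can reliably separate a small linear profit from none.

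A taker fee removes riders, who trade in every period. It costs the strategy of Theorem~\ref{thm:order} only $O(\sqrt n)$. Market makers of the kind studied in~\cite{aldridge} change $\Gamma$ but leave it positive, because they pass the flow they absorb back to the pool. Position limits do work, and Theorem~\ref{thm:order} and Proposition~\ref{prop:remove} identify $\sqrt n$ as the critical scale. Such a limit must apply to the combined accounts of an agent.

These conclusions concern surveillance of prices under linear impact. A regulator who can attribute orders, or who observes all the news, can recover the agent's trades. We have also assumed that feedback traders keep following their rule throughout the horizon.

\section{Conclusion}\label{sec:conclusion}

For bounded, odd feedback rules with finite memory and Gaussian news, one number decides whether price surveillance can drive strategic profit per period to zero. When that number is positive, it cannot. For moderate inventories and a vanishing tolerance in volatility, profit and evidence then lie on the single curve $2\rho\arctan\rho-\log(1+\rho^2)$. Two questions remain. When volatility is known exactly, we have found the order of covert profit but not its constant. We have also described what an optimizing agent can achieve, and have not shown that any particular learning algorithm reaches it.

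\end{document}
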